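# Policy iteration with discounted costs: sharp conditions for asymptotic stability after finitely many iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration (PI) with a discounted cost is known to give semiglobal practical stability after enough iterations. We determine how far this can be improved for twice continuously differentiable discrete-time plants with quadratic stage costs. We assume detectability and optimal-cost bounds of quadratic type, a large enough discount factor, and recursive feasibility. If the cost of the initial policy is $O(|x|+|x|^2)$, then PI is globally asymptotically stabilizing after finitely many iterations. Both terms are sharp. If the first is multiplied by any factor that tends to infinity at the origin, there are an analytic plant and a stabilizing initial policy for which every later policy makes the origin unstable. If the second is multiplied by any factor that tends to infinity with $|x|$, every later policy can have unbounded solutions. A continuously differentiable initial policy always leads to semiglobal exponential stability. In contrast, we give a Lipschitz initial policy for which PI eventually stabilizes the plant if and only if the discount factor does not *exceed* an explicit threshold.

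## I. Introduction

Policy iteration (PI) is a basic algorithm of dynamic programming [1], and in control applications one needs to know whether the policies it returns are stabilizing. For undiscounted costs they are, at every iteration, under detectability and feasibility conditions and provided the initial policy is stabilizing with a suitably bounded cost [2]. A discount factor lets the algorithm start from policies that do not stabilize the plant. It also breaks the link between finite cost and stability, even for optimal policies [3].

De Brusse, Granzotto, Postoyan and Nešić [4] analyzed discounted PI for nonlinear systems. They obtain semiglobal practical stability, with the number of iterations as the tuning parameter. They obtain global exponential stability when all their comparison functions are linear, including the one that bounds the cost of the initial policy. Variants of PI that produce stabilizing gains for linear plants are given in [5], [6], and related guarantees for value iteration in [7]. Lower bounds for PI such as [8], [9] count iterations in finite Markov decision processes. We know of no earlier result showing whether the restrictions "semiglobal" and "practical" in [4] are needed for smooth plants.

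We settle this question for plants that are $C^2$ near the origin and have quadratic stage costs. We keep the hypotheses that [4] places on the plant and on the optimal cost to obtain exponential stability. What varies is the initial policy $h^0$, whose cost $V^0$ must be $O(|x|^2)$ for the exponential result of [4] to apply.

We first show that $V^0(x)=O(|x|+|x|^2)$ suffices for global asymptotic stability after finitely many iterations. Our main contribution is a construction showing that this bound cannot be relaxed, at the origin or at infinity, by any factor that tends to infinity. The plants are analytic and globally Lipschitz, and the initial policies are even stabilizing. Still, PI loses global asymptotic stability at the first iteration and never recovers it.

We then consider the regularity of $h^0$. If it is $C^1$ near the origin, the word "practical" can always be removed. If its solutions and inputs grow at most like $L^k|x|$, the word can be removed when the discount factor satisfies $\gamma L\le1$. A Lipschitz example attains this threshold exactly. In that example, raising the discount factor is what destroys stability.

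Section II fixes the notation and the model, Section III states the problem, and Section IV lists the assumptions. The results are in Section V and the constructions behind them in Section VI. Section VII concludes, and the appendix contains the proofs.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. A matrix is Schur if its eigenvalues lie in the open unit disc. For $a\ge0$, $\operatorname{sat}_a$ is the projection of $\mathbb R$ onto $[-a,a]$. In the proofs, $C$ denotes a constant that may change from line to line.

### B. Plant Model and Cost Function

The plant is
$$x(k+1)=f(x(k),u(k)),\qquad x\in\mathbb R^{n},\quad u\in\mathbb R^{n_u}. \tag{1}$$
For a discount factor $\gamma\in(0,1)$, the cost of an input sequence from the initial state $x$ is
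$$J_\gamma(x,\boldsymbol u)=\sum_{k=0}^\infty\gamma^k\ell(x(k),u(k)),\qquad \ell(x,u)=x^\top Qx+u^\top Ru, \tag{2}$$
where $Q\succeq0$ and $R\succ0$. The optimal cost is $V^\star(x)$. A policy is any map $h:\mathbb R^n\to\mathbb R^{n_u}$. Its closed-loop solution is $\phi(k,x,h)$ and its cost is $J_\gamma(x,h)$. We usually omit the dependence on $\gamma$.

## III. Problem Statement

### A. Policy Iteration

Starting from $h^0$, PI evaluates $V^i:=J_\gamma(\cdot,h^i)$ and then selects, for every $x$,
$$h^{i+1}(x)\in H^{i+1}(x):=\operatorname*{argmin}_u\{\ell(x,u)+\gamma V^i(f(x,u))\}. \tag{3}$$
With $TV(x):=\inf_u\{\ell(x,u)+\gamma V(f(x,u))\}$, the classical improvement property reads
$$V^{i+1}\le TV^i\le V^i. \tag{4}$$
The second inequality follows by taking $u=h^i(x)$. Summing it along the solutions of $h^{i+1}$ gives $V^{i+1}\le V^i$, and hence the first.

The closed loop at iteration $i\ge1$ is
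$$x(k+1)\in f\big(x(k),H^i(x(k))\big), \tag{5}$$
and $\phi^i(k,x)$ denotes any of its solutions.

### B. Objectives

Under the assumptions below, [4, Theorem 3] provides $\beta\in\mathcal{KL}$ such that, for all $\delta,\Delta>0$ and all large enough $i$,
$$|\phi^i(k,x)|^2\le\max\{\beta(|x|^2,k),\delta\}\qquad\text{whenever }|x|^2\le\Delta. \tag{6}$$
If $V^0(x)=O(|x|^2)$ on $\mathbb R^n$, then [4, Corollary 1] gives global exponential stability for large $i$. We ask for which initial policies one can take $\delta=0$, or $\Delta=\infty$, in (6).

## IV. Standing Assumptions

We use the five assumptions of [4] with the state measure $|x|^2$, and add smoothness of the plant. All comparison functions are linear except the one in SA4.

*SA1 (plant and optimal inputs):* The map $f$ is $C^2$ near $(0,0)$ and $f(0,0)=0$. For every $x$ and $\gamma\in(0,1)$, some input sequence attains $V^\star(x)<\infty$. □

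*SA2 (recursive feasibility):* The sets $H^i(x)$ are non-empty for all $i\ge1$ and all $x$. □

*SA3 (detectability):* There are $a_W>0$, $\bar a_W\ge0$ and a continuous $W$ such that, for all $x$ and $u$,
$$0\le W(x)\le\bar a_W|x|^2,\qquad W(f(x,u))-W(x)\le-a_W|x|^2+\ell(x,u).\quad\square$$

*SA4 (initial policy):* There is $\gamma_0\in(0,1]$ such that, for each $\gamma<\gamma_0$, $V^0(x)\le\bar\alpha_V(|x|^2,\gamma)$ for all $x$, where $\bar\alpha_V(\cdot,\gamma)\in\mathcal K_\infty$. □

*SA5 (optimal cost):* There are $\bar a>0$ and $\gamma^\star\in(0,\gamma_0)$ such that $(1-\gamma^\star)\bar a\le a_W$ and $V^\star(x)\le\bar a|x|^2$ for all $x$ and all $\gamma<\gamma_0$. □

Whether SA2 holds may depend on the selections in (3), see [2]. In each of our examples we prove that it holds for suitable selections. The conclusions are valid for *all* selections for which it holds.

## V. Main Results

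### A. Stability after Finitely Many Iterations

Let $(A,B)$ be the linearization of $f$ at the origin.

**Theorem 1.** Suppose SA1–SA5 hold and let $\gamma\in(\gamma^\star,\gamma_0)$. There are $c_1>0$ and $\bar\rho\in(0,1)$ with the following properties.

(i) If $V^0(x)=O(|x|)$ as $x\to0$, then for every $\Delta>0$ there is $i^\star$ such that, for all $i\ge i^\star$, $|x|^2\le\Delta$ and $k\ge0$,
$$|\phi^i(k,x)|^2\le c_1\bar\rho^{\,k}\big(|x|+|x|^2\big). \tag{7}$$

(ii) If instead $h^0$ is $C^1$ near the origin, or $(A,B)$ is controllable, the same holds with $c_1\bar\rho^{\,k}|x|^2$ on the right of (7).

(iii) In either case, if also $V^0(x)=O(|x|^2)$ as $|x|\to\infty$, one can take $\Delta=\infty$. □

The condition in (i) can be read from the growth of the initial closed loop.

**Corollary 1.** In the setting of Theorem 1, suppose there are $M,L>0$ such that, for all $x$ and $k$,
$$|\phi(k,x,h^0)|+|h^0(\phi(k,x,h^0))|\le ML^k|x|. \tag{8}$$
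If $\gamma L\le1$, then $V^0(x)=O(|x|)$ as $x\to0$, so Theorem 1(i) applies. □

For comparison, deducing exponential stability from (8) through [4, Lemma 1 and Corollary 1] requires $\gamma L^2<1$.

*Remark 1.* For linear plants, SA1–SA5 alone make (5) globally asymptotically stable for large $i$, as shown at the end of Appendix A. The examples below are therefore necessarily nonlinear. □

### B. Sharpness

Fix $\gamma^\star=23/24$ and any $\gamma_0\in(\gamma^\star,1)$. Section VI defines two analytic, globally Lipschitz plants $f_0$ and $f_\infty$ with four states and four inputs. Together with a quadratic stage cost, they satisfy SA1, SA3 and SA5 with these constants.

**Theorem 2.** Let $g:(0,\infty)\to(0,\infty)$.

(i) Suppose $g(t)/t\to\infty$ as $t\to0$. There is a continuous $h^0$ that globally asymptotically stabilizes $f_0$, satisfies SA4, and has the following properties for every $\gamma\in(\gamma^\star,\gamma_0)$:

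- $V^0(x)\le g(|x|)$ for small $x\ne0$, and $V^0(x)=O(|x|^2)$ as $|x|\to\infty$;
- the origin is unstable under $h^i$ for every $i\ge1$.

(ii) Suppose $g(t)/t^2\to\infty$ as $t\to\infty$. There is a continuous $h^0$ that globally asymptotically stabilizes $f_\infty$, satisfies SA4, and has the following properties for every $\gamma\in(\gamma^\star,\gamma_0)$:

- $V^0(x)\le g(|x|)$ for large $x$, and $V^0(x)=O(|x|^2)$ as $x\to0$;
- the closed loop with $h^i$ has unbounded solutions for every $i\ge1$.

In both cases SA2 holds for suitable selections, and the conclusions hold whenever it does. □

Thus neither $\delta=0$ nor $\Delta=\infty$ is possible in (6) in general, and the growth conditions of Theorem 1 are sharp at both ends. The next result shows that Corollary 1 is sharp too, and that "$C^1$" cannot be weakened to "Lipschitz" in Theorem 1(ii).

**Theorem 3.** Let $\gamma_1\in(\gamma^\star,\gamma_0)$. There is a globally Lipschitz policy $h^0$ for $f_0$ that satisfies SA4, satisfies (8) with $L=1/\gamma_1$, and has the following properties.

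(i) If $\gamma\in(\gamma^\star,\gamma_1]$, then (5) is globally asymptotically stable for all large $i$.

(ii) If $\gamma\in(\gamma_1,\gamma_0)$, then the origin is unstable under $h^i$ for every $i\ge0$.

Again, SA2 holds for suitable selections, and the conclusions hold whenever it does. □

*Remark 2.* The policies of Theorem 2 also have finite, continuous undiscounted costs. By [2, Theorem 1], undiscounted PI started from them stays stabilizing whenever it is recursively feasible. The loss of stability is therefore caused by the discount, although the discounted optimal policy is exponentially stabilizing. □

## VI. Examples

### A. The Plants

We treat the origin and infinity together. Let $\omega\in\{0,\infty\}$, with $m=2$ if $\omega=0$ and $m=1$ if $\omega=\infty$. Put
$$b=\gamma_0^{-1/2},\qquad\lambda=2^{-m},\qquad\psi(t)=\sqrt{1+t^2}-1.$$
For $x=(s,z,y,r)$, the successor $x'=f_\omega(x,u)$ and the stage cost are
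$$\begin{aligned}
s'&=bs+u_1, & z'&=\lambda z+\psi(u_1)+\tanh^3u_2,\\
y'&=\tfrac12y+u_3, & r'&=u_4,
\end{aligned}\qquad\quad \ell(x,u)=s^2+|u|^2. \tag{9}$$

The states $z,y,r$ affect neither $s$ nor the cost. The optimal control problem is therefore a scalar linear quadratic one, and SA1 holds. Since
$$z'^2\le\tfrac12z^2+4u_1^2+4u_2^2,\qquad y'^2\le\tfrac12y^2+2u_3^2,$$
SA3 holds with $W=(z^2+y^2+r^2)/4$ and $a_W=1/8$. The input $u_1=-bs$ gives $V^\star\le(1+b^2)s^2\le3|x|^2$, so SA5 holds with $\gamma^\star=23/24$.

The input $u_2$ is too weak to matter in the stability analysis. Its purpose is to secure SA2.

**Lemma 1.** For the plant (9), if $V^0$ is finite and continuous, the selections in (3) can be made so that SA2 holds. □

### B. The Initial Policies

Let $\Lambda:[0,\infty)\to[0,\infty)$ be increasing, concave and unbounded, with $\Lambda(0)=0$ and with slopes at most $1/4$ that tend to zero. Define an odd function $\eta$ by setting, for $t>0$,
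$$\eta(t)=\begin{cases}t^{1/m}e^{\Lambda(|\ln t|)}&\text{if $t$ lies between $\omega$ and $1$},\\ t&\text{otherwise.}\end{cases} \tag{10}$$
This is an increasing homeomorphism of $\mathbb R$ with $|\eta(t)|\ge|t|$. Put
$$\varphi:=\eta^{-1},\qquad D(x):=\max\{\eta(z)-y,\,0\}.$$

For Theorem 2 we take $q=1/4$ if $\omega=0$ and $q=4$ if $\omega=\infty$, and use
$$h^0(x)=\Big(\operatorname{sat}_{|r|^q}(bs)-bs,\ \ 0,\ \ \tfrac12D(x),\ \ \tfrac12r\Big). \tag{11}$$
For Theorem 3 we take $\omega=0$ and use
$$h^0(x)=\Big(0,\ \ 0,\ \ \eta\big(\tfrac14\varphi(y)\big)-\tfrac12y,\ \ \min\{1,v(x)\}\Big), \tag{12}$$
where $v(x):=L|r|+\max\{z-\varphi(y),0\}$.

### C. Why Stability Is Never Reached

Stabilizing $s$ requires the input $u_1$, and every use of $u_1$ raises $z$. Both initial policies waste effort when $\eta(z)>y$. PI reduces this waste at each iteration but never removes it, so $V^i$ keeps a term $\alpha_iD^2$ with $\alpha_i>0$. Since $\eta(\psi(t))/t\to\infty$ as $t\to\omega$, this term makes $u_1$ look prohibitively expensive at scales close enough to $\omega$.

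To make this precise, let $\varepsilon$ run through a positive sequence tending to $\omega$. States and inputs may vary along the sequence, and $O$ and $o$ refer to it. We say that $x$ *has scale* $\varepsilon$ if $s$, $y$ and $\eta(z)$ are $O(\varepsilon)$. No condition is placed on $r$. Let $c:=1/(1-\gamma b^2)$. The next definition follows the pattern of Γ-convergence [10].

**Definition 1.** A function $V:\mathbb R^4\to[0,\infty)$ *has price* $\alpha\in(0,\infty]$ if the following hold along every such sequence.

(P1) If $s,z,y=O(\varepsilon)$, $\eta(z)\ge-O(\varepsilon)$ and $V(x)=O(\varepsilon^2)$, then $D(x)=O(\varepsilon)$, and $V(x)\ge cs^2+aD(x)^2-o(\varepsilon^2)$ for every finite $a\le\alpha$.

(P2) There is $r_\varepsilon=o(\varepsilon)$ such that $V(x)\le cs^2+\alpha D(x)^2+o(\varepsilon^2)$ whenever $x$ has scale $\varepsilon$ and $r=r_\varepsilon$. Here $\infty\cdot0=0$. □

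**Proposition 1.** Consider (9) with $\gamma<\gamma_0$. Suppose that SA2 holds and that $V^0$ has a price. Then every $V^i$ has a price. For every $i\ge1$, the closed loop with $h^i$ has an unstable origin if $\omega=0$, and has unbounded solutions if $\omega=\infty$. □

The instability claims of Theorems 2 and 3 follow by checking that the costs of (11) and (12) have a price.

## VII. Conclusion

Under SA1–SA5, an initial cost of order $|x|+|x|^2$ guarantees that discounted PI is globally asymptotically stabilizing after finitely many iterations. The guarantee fails if the bound is relaxed, at either end, by a factor tending to infinity. The semiglobal practical form of the result in [4] is therefore unavoidable, even for analytic plants and stabilizing initial policies.

Our negative results are qualitative: we have not estimated how fast the region of instability shrinks or recedes with $i$. We have also not treated relaxing factors that are unbounded without tending to infinity.

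## Appendix

### A. Proof of Theorem 1

*Step 1: nearly optimal inputs.* We use the Lyapunov function $Y:=\gamma V^\star+W$ of [3], [4], whose form goes back to [11]. Applying SA3 with an optimal input gives $V^\star(x)+W(x)\ge a_W|x|^2$. Hence
$$\gamma a_W|x|^2\le Y(x)\le(\bar a+\bar a_W)|x|^2.$$
Let $x'=f(x,u)$ and suppose that, for some $E\ge0$,
$$\ell(x,u)+\gamma V^\star(x')\le V^\star(x)+E. \tag{13}$$
Put $a_1:=a_W-(1-\gamma)\bar a>0$. Adding SA3 to (13) gives the first inequality below. The second follows from the first, from (13) and from $R\succ0$:
$$Y(x')\le Y(x)-a_1|x|^2+E,\qquad |u|^2+|x'|^2\le C(|x|^2+E). \tag{14}$$
Optimal inputs satisfy (13) with $E=0$. Optimal solutions thus obey $|x(k)|\le C\rho_0^k|x|$ for some $\rho_0<1$.

*Step 2: the uncontrollable modes.* Let $\mathcal R$ be the reachable subspace of $(A,B)$, and let $Z$ be a matrix of full row rank with kernel $\mathcal R$. Then $ZB=0$ and $ZA=A_uZ$ for some $A_u$. If $\mathcal R=\mathbb R^n$, take $Z=0$ and $A_u=0$. We have
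$$|Zx'-A_uZx|\le C(|x|^2+|u|^2+|x'|^2)\le C(|x|^2+E). \tag{15}$$
For $(x,u)$ near the origin, the first inequality is Taylor's formula. Elsewhere it holds because the left side is at most $C(1+|x|^2+|x'|^2)$ and $1\le C(|x|^2+|u|^2)$.

Along optimal solutions, (15) gives $Zx(k)=A_u^kZx+O(|x|^2)$ for each fixed $k$. Letting $x\to0$ along rays yields $\|A_u^kZ\|\le C\rho_0^k$, so $A_u$ is Schur. After multiplying $Z$ on the left by an invertible matrix, we may assume $\|A_u\|<1$.

In the manner of Lyapunov small-gain arguments [12], put $Y_\kappa(x):=Y(x)+\kappa|Zx|$. By (14) and (15), for small $\kappa\ge0$,
$$Y_\kappa(x')\le Y_\kappa(x)-\tfrac12a_1|x|^2-\kappa(1-\|A_u\|)|Zx|+2E.$$
We fix a small $\kappa>0$ for item (i) and $\kappa=0$ for item (ii). There is then $\rho\in(0,1)$ such that, in both cases, (13) implies
$$Y_\kappa(x')\le\rho Y_\kappa(x)+2E. \tag{16}$$

*Step 3: $T^nV^0\le CY_\kappa$ near the origin.*

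For (i), choose $n$ inputs, linear in $x$, which in the linearized system cancel the orthogonal projection of $A^nx$ onto $\mathcal R$. What remains has norm at most $C|ZA^nx|\le C|Zx|$. Applied to (1), these inputs cost $O(|x|^2)$ and give $|x(n)|\le C(|Zx|+|x|^2)$. The claim follows from $V^0(x(n))\le C|x(n)|$.

For (ii), suppose first that $h^0$ is $C^1$ near the origin. SA4 and $R\succ0$ force $h^0(0)=0$. Let $F:=f(\cdot,h^0(\cdot))$ and let $A_0$ be its Jacobian at the origin. Let $\mathcal S$ be the real invariant subspace of $A_0$ associated with the eigenvalues of modulus less than one.

We use the strong stable manifold theorem for $C^1$ maps, which need not be invertible [13, Theorem 5.1]. It provides a $C^1$ map $\iota$ from a neighborhood of $0$ in $\mathcal S$ to $\mathbb R^n$ and a number $\rho_1<1$ such that $\iota(e)=e+o(|e|)$ and $|F^k(\iota(e))|\le C\rho_1^k|e|$ for all $k$. Hence $V^0(\iota(e))\le C|e|^2$.

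Since $ZA_0=A_uZ$ and $A_u$ is Schur, $Z$ vanishes on the other generalized eigenspaces of $A_0$. Thus $\mathcal S+\mathcal R=\mathbb R^n$. This means that $x(n)-\iota(e)$ has a surjective derivative with respect to $(u(0),\dots,u(n-1),e)$ at the origin. By the implicit function theorem, for small $x$ we can achieve $x(n)=\iota(e)$ with inputs and $e$ of size $O(|x|)$. So $T^nV^0(x)\le C|x|^2$.

If $(A,B)$ is controllable, the same argument achieves $x(n)=0$, where $V^0$ vanishes.

*Step 4: conclusion.* Take a sublevel set $\Omega$ of $Y_\kappa$ that contains $\{|x|^2\le\Delta\}$. Step 3, the inequality $T^nV^0\le V^0$ and SA4 give $T^nV^0\le C_\Omega Y_\kappa$ on $\Omega$. Under the condition in (iii), this also holds for $\Omega=\mathbb R^n$.

Let $i\ge n$ and $x\in\Omega$. Following an optimal solution for $i-n$ steps and using (16) with $E=0$, we obtain
$$T^iV^0(x)\le V^\star(x)+C_\Omega(\gamma\rho)^{i-n}Y_\kappa(x).$$
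For $u\in H^i(x)$, (4) gives
$$\ell(x,u)+\gamma V^\star(x')\le TV^{i-1}(x)\le T^iV^0(x).$$
So (13) holds with $E=C_\Omega(\gamma\rho)^{i-n}Y_\kappa(x)$. For large $i$, (16) yields $Y_\kappa(x')\le\bar\rho\,Y_\kappa(x)$ with $\bar\rho:=(1+\rho)/2$. Hence $\Omega$ is invariant for (5), and the three items follow. ■

To prove Remark 1, let $f$ be linear. Then $Zx'=A_uZx$ exactly, and the inputs of Step 3(i) give $|x(n)|\le C|Zx|$ for all $x$. Thus $T^nV^0(x)\le CY(x)+\bar\alpha_V(C|Zx|^2,\gamma)$. Repeating Step 4 gives, for large $i$ and all $x$,
$$Y(x')\le\bar\rho\,Y(x)+2\bar\alpha_V(C|Zx|^2,\gamma).$$
Since $|Zx(k)|\le\|A_u\|^k|Zx|$, this implies global asymptotic stability.

### B. Proof of Corollary 1

The estimate is the usual one behind the Hölder regularity of discounted value functions, see [14, Chapter III]. Let $0<|x|<1$ and let $K$ be the least integer with $\gamma^K\le|x|$. By (8) and $L\le1/\gamma$, we have $|\phi(K,x,h^0)|\le M/\gamma$. Therefore
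$$V^0(x)\le C|x|^2\sum_{k<K}\gamma^{-k}+\gamma^K\bar\alpha_V(M^2/\gamma^2,\gamma)\le C|x|.\qquad\blacksquare$$

### C. Proof of Lemma 1

We break ties in favor of the least total cost, an idea taken from [2]. Suppose that $V^i$ is finite and lower semicontinuous. Since $\ell\ge|u|^2$, every $H^{i+1}(x)$ is non-empty.

Given $(x,u)$ and $\tilde x\to x$, there are $\tilde u\to u$ with $f_\omega(\tilde x,\tilde u)=f_\omega(x,u)$. To see this, solve for $\tilde u_1,\dots,\tilde u_4$ in turn, using that $\tanh^3$ is a homeomorphism onto an open interval. Hence $TV^i$ is upper semicontinuous. The graph of $H^{i+1}$ is
$$\{(x,u):\ell(x,u)+\gamma V^i(f_\omega(x,u))\le TV^i(x)\},$$
so it is closed, and $H^{i+1}$ is locally bounded.

Let $\hat V(x)$ be the infimum of the cost over all solutions from $x$ with $u(k)\in H^{i+1}(x(k))$. Summing as in (4) gives $\hat V\le V^i$. A diagonal argument and Fatou's lemma show that this infimum is attained and that $\hat V$ is lower semicontinuous.

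Let $h^{i+1}(x)$ be the first input of a minimizing solution. Then
$$\hat V(x)\ge\ell(x,h^{i+1}(x))+\gamma\hat V\big(f_\omega(x,h^{i+1}(x))\big),$$
and summing gives $V^{i+1}\le\hat V$. The reverse inequality holds by definition. So $V^{i+1}$ is finite and lower semicontinuous, and the lemma follows by induction. ■

### D. Proof of Proposition 1

Because the slopes of $\Lambda$ tend to zero, (10) gives
$$\frac{\eta(a\varphi(\varepsilon))}{\varepsilon}\to\operatorname{sgn}(a)|a|^{1/m}\qquad\text{as }\varepsilon\to\omega. \tag{17}$$
The convergence is locally uniform in $a\in\mathbb R$, since the functions are monotone and the limit is continuous. In particular, $\eta(z)=O(\varepsilon)$ if and only if $z=O(\varphi(\varepsilon))$. Because $\Lambda$ is unbounded and sublinear, we also have
$$\varphi(\varepsilon)=o(\varepsilon^m),\qquad\varphi(\varepsilon)=\varepsilon^{m+o(1)}. \tag{18}$$

**Lemma 2.** Let $x$ have scale $\varepsilon$, let $u=O(\varepsilon)$, and let $x'=f_\omega(x,u)$.

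(a) We have $\eta(z')\ge\frac12\eta(z)-o(\varepsilon)$. If $u_1=0$, then $\eta(z')=\frac12\eta(z)+o(\varepsilon)$.

(b) If $D(x')=O(\varepsilon)$, then $x'$ has scale $\varepsilon$ and $u_1=o(\varepsilon)$. □

*Proof.* The term $\tanh^3u_2$ is $O(\varepsilon^3)$ if $\omega=0$ and is bounded if $\omega=\infty$. By (18), it is $o(\varphi(\varepsilon))$ in both cases. Item (a) now follows from (17), $\psi\ge0$ and $\lambda^{1/m}=\frac12$.

For (b), we have $\eta(z')\le y'+D(x')=O(\varepsilon)$. Together with (a), this shows that $x'$ has scale $\varepsilon$. Hence
$$\psi(u_1)=z'-\lambda z-\tanh^3u_2=O(\varphi(\varepsilon))=o(\varepsilon^m).$$
Since $\psi(t)\sim t^2/2$ at zero and $\psi(t)\ge|t|-1$, this gives $u_1=o(\varepsilon)$ in both cases. ■

Suppose now that $V^i$ has price $\alpha$. Put $\theta:=\gamma\alpha/(1+\gamma\alpha)$, with $\theta=1$ if $\alpha=\infty$. Let $x$ have scale $\varepsilon$, and write $d:=\eta(z)-y$ and $D:=D(x)$.

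*Step 1: the improvement step.* Consider the trial input $(0,0,\theta e,r_\varepsilon)$, where
$$e:=\max\{\eta(\lambda z)-y/2,\,0\}=D/2+o(\varepsilon).$$
Its successor has scale $\varepsilon$, and the function $D$ takes the value $(1-\theta)e$ there. Using (P2), $1+\gamma cb^2=c$ and $\theta^2+\gamma\alpha(1-\theta)^2=\theta$, we get
$$TV^i(x)\le cs^2+\tfrac14\theta D^2+o(\varepsilon^2). \tag{19}$$

Let $u\in H^{i+1}(x)$, $x'=f_\omega(x,u)$ and $D':=D(x')$. By (19), $u=O(\varepsilon)$ and $V^i(x')=O(\varepsilon^2)$. So $s',z',y'=O(\varepsilon)$, and Lemma 2(a) shows that (P1) applies to $x'$. Hence $D'=O(\varepsilon)$. By Lemma 2(b), $x'$ has scale $\varepsilon$ and $s'=bs+o(\varepsilon)$.

Comparing the lower bound in (P1) with (19), and using Lemma 2(a) again, we find for every finite $a\le\alpha$
$$|u|^2+\gamma aD'^2\le\tfrac14\theta D^2+o(\varepsilon^2),\qquad u_3+D'\ge\tfrac12d-o(\varepsilon).$$
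Let $(\hat u,\hat D',\hat d)$ be any limit point of $(u,D',d)/\varepsilon$, and put $\hat D=\max\{\hat d,0\}$. Then
$$|\hat u|^2+\gamma\alpha\hat D'^2\le\tfrac14\theta\hat D^2,\qquad\hat u_3+\hat D'\ge\tfrac12\hat d.$$
Under the second constraint, the minimum of $|\hat u|^2+\gamma\alpha\hat D'^2$ equals $\theta\hat D^2/4$. It is attained only at $\hat u=(0,0,\theta\hat D/2,0)$ and $\hat D'=(1-\theta)\hat D/2$. Therefore
$$u=\big(0,0,\tfrac12\theta D,0\big)+o(\varepsilon),\qquad D'=\tfrac12(1-\theta)D+o(\varepsilon). \tag{20}$$

*Step 2: the evaluation step.* Let $x(k)=\phi(k,x,h^{i+1})$. By Step 1, for each fixed $k$ the state $x(k)$ has scale $\varepsilon$, and
$$s(k)=b^ks+o(\varepsilon),\qquad D(x(k))=\Big(\frac{1-\theta}2\Big)^kD+o(\varepsilon).$$
The stage cost at time $k$ is $s(k)^2+\theta^2D(x(k))^2/4+o(\varepsilon^2)$. For fixed $K$, (4) and (19) bound the tail of the cost:
$$0\le\gamma^KV^{i+1}(x(K))\le(\gamma b^2)^K(cs^2+D^2)+o(\varepsilon^2).$$
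Let $\varepsilon\to\omega$ and then $K\to\infty$. Since $\gamma b^2<1$, every $x$ of scale $\varepsilon$ satisfies
$$V^{i+1}(x)=cs^2+\alpha^+D^2+o(\varepsilon^2),\qquad\alpha^+:=\frac{\theta^2}{4-\gamma(1-\theta)^2}>0. \tag{21}$$

This proves (P2) for $V^{i+1}$. It also proves (P1), once we show that the hypotheses of (P1) force $\eta(z)=O(\varepsilon)$.

Suppose instead that $\eta(z)/\varepsilon\to\infty$ along a subsequence. Then $\tilde\varepsilon:=\eta(z)$ tends to $\omega$; for $\omega=0$ this uses $z=O(\varepsilon)$. Applying (21) at the scale $\tilde\varepsilon$ gives $V^{i+1}(x)=(\alpha^++o(1))\tilde\varepsilon^2$, which contradicts $V^{i+1}(x)=O(\varepsilon^2)$. So $V^{i+1}$ has price $\alpha^+$. By induction, every $V^i$ has a price.

*Step 3: instability.* Since $y+D=\max\{y,\eta(z)\}$, (20) and Lemma 2(a) give, up to errors $o(\varepsilon)$,
$$\tfrac12y\le y'\le\tfrac12\max\{y,\eta(z)\},\qquad\tfrac12\eta(z)\le\eta(z')\le y'+D'=\tfrac12\max\{y,\eta(z)\}.$$
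Let $\mathcal C:=\{x:s>0,\ |y|\le s,\ |\eta(z)|\le s\}$. Along any sequence in $\mathcal C$ with $s\to\omega$, we may take $\varepsilon=s$ and obtain
$$s'=bs+o(s),\qquad\max\{|y'|,|\eta(z')|\}\le\tfrac12s+o(s).$$
Hence there is $\varepsilon_i\in(0,\infty)$ with the following property: if $x\in\mathcal C$, $s$ lies between $\omega$ and $\varepsilon_i$, and $u\in H^{i+1}(x)$, then $x'\in\mathcal C$ and $s'\ge\frac{1+b}2s$.

Recall that $b>1$. If $\omega=0$, the solution from $(s,0,0,0)$ reaches $s(k)\ge\varepsilon_i$, however small $s>0$ is. If $\omega=\infty$, it is unbounded whenever $s>\varepsilon_i$. ■

### E. Proof of Theorem 2

*Step 1: choice of $\Lambda$.* For $t$ between $\omega$ and $1$, write $g(t)=t^{2/m}e^{G(|\ln t|)}$. By hypothesis, $G(\tau)\to\infty$ as $\tau\to\infty$.

Choose $0=\tau_0<\tau_1<\cdots$ such that $G\ge4(j+1)$ on $[\tau_j,\infty)$ for each $j\ge1$, with gaps that are at least $4$ and increase to infinity. Let $\Lambda$ interpolate the values $\Lambda(\tau_j)=j$ linearly. Then $\Lambda$ is as required in Section VI-B, and $\Lambda\le G/4$ on $[\tau_1,\infty)$. Hence $\eta(t)^2=o(g(t))$ as $t\to\omega$.

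We need two bounds, valid for $t>0$ and $a\ge1$:
$$\eta(at)\le ae^{\Lambda(\ln a)}\eta(t),\qquad\eta(\psi(t))\le2te^{2\Lambda(|\ln t|)}. \tag{22}$$
Both follow from (10) and the subadditivity of $\Lambda$. For the second, use $\psi(t)\le t$ and, when $\psi(t)<1$, use $t^2/3\le\psi(t)\le t^2$.

*Step 2: the closed loop with (11).* This closed loop is
$$s'=\operatorname{sat}_{|r|^q}(bs),\qquad z'=\lambda z+\psi(u_1),\qquad y'=\tfrac12\max\{y,\eta(z)\},\qquad r'=\tfrac12r,$$
with $|u_1|\le b|s|$. Note that $\eta(t)\le t^{1/4}$ for $0\le t\le1$. Therefore $r$, $s$, $u_1$, $z$, $\eta(z)$ and $y$, in this order, tend to zero exponentially, uniformly on bounded sets of initial states.

The closed loop is continuous and fixes the origin, so it is globally asymptotically stable. Its cost is finite and continuous for every $\gamma\le1$, and vanishes at the origin. This gives SA4 and the claim on the undiscounted cost in Remark 2. Lemma 1 gives SA2 for suitable selections.

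For $j\le k$ we have
$$|s(j)|\le b^k|s|,\qquad|z(j)|\le|z|+2\psi(b^k|s|),\qquad|y(j)|\le\max\Big\{|y|,\max_{l\le k}|\eta(z(l))|\Big\}. \tag{23}$$
In particular, $|z(j)|\le3b^k|x|$. By (22), the stage cost $\ell_k$ at time $k$ is at most $Cb^{2k}e^{2\Lambda(k)}\eta(|x|)^2$. Since $\gamma b^2<1$ and $\Lambda$ is sublinear, $V^0(x)\le C\eta(|x|)^2$. With Step 1, this proves the stated bounds on $V^0$.

It remains to show that $V^0$ has price $1/4$.

*Step 3: property (P1).* Under the hypotheses of (P1), $u(k)=O(\varepsilon)$ for each fixed $k$. Hence $D(x(k))=2u_3(k)=O(\varepsilon)$, and in particular $x$ has scale $\varepsilon$. By Lemma 2(b) and induction, each $x(k)$ has scale $\varepsilon$ and $u_1(k)=o(\varepsilon)$. So for every $K$,
$$V^0(x)\ge\tfrac14D(x)^2+\sum_{k<K}(\gamma b^2)^ks^2-o(\varepsilon^2).$$
Letting $K\to\infty$ gives (P1).

*Step 4: property (P2).* Take $r_\varepsilon=\varepsilon^2$ if $\omega=0$ and $r_\varepsilon=\varepsilon^{1/2}$ if $\omega=\infty$. Let $x$ have scale $\varepsilon$ with $r=r_\varepsilon$, and put $\tau=|\ln\varepsilon|$.

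The saturation level at time $k$ is at least $16^{-k}e^{\tau/2}\varepsilon$, and $16b<e^3$. Hence, for $\varepsilon$ close enough to $\omega$, $u_1(k)=0$ for all $k\le\tau/8$. For these $k$, $|z(k)|\le|z|$ and $\ell_k\le Cb^{2k}\varepsilon^2$.

Now let $k>\tau/8$. By (18), $|z|\le\psi(\varepsilon)$ eventually. Then (23) and the convexity of $\psi$ give $|z(j)|\le\psi(Cb^k\varepsilon)$ for $j\le k$. Since $|\ln(Cb^k\varepsilon)|\le10k$ eventually, (22) yields
$$\ell_k\le Cb^{2k}e^{4\Lambda(10k)}\varepsilon^2.$$
So $\gamma^k\ell_k/\varepsilon^2$ is dominated, for all $k$, by a summable sequence that does not depend on $\varepsilon$.

For fixed $k\ge1$, Lemma 2(a) gives
$$y(k)\ge\tfrac12\eta(z(k-1))=\eta(z(k))-o(\varepsilon),$$
so $u_3(k)=o(\varepsilon)$. Also $u_4(k)=o(\varepsilon)$ for all $k$. By dominated convergence,
$$V^0(x)=cs^2+\tfrac14D(x)^2+o(\varepsilon^2).$$
Proposition 1 completes the proof. ■

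### F. Proof of Theorem 3

Take $\omega=0$, any $\Lambda$ as in Section VI-B, $L=1/\gamma_1$, and the policy (12).

The maps $\varphi$ and $y\mapsto\eta(\varphi(y)/4)$ are odd and bounded by $|y|$ in absolute value. In logarithmic coordinates their slopes lie in $(0,4]$. So they are $4$-Lipschitz, and $h^0$ is globally Lipschitz.

In closed loop, $s'=bs$, $z'=z/4$ and $\varphi(y')=\varphi(y)/4$. Thus $z-\varphi(y)$ is divided by $4$ at each step. With $v=v(x)$, induction gives
$$\min\{1,L^kv\}\le u_4(k)=r(k+1)\le\min\{1,2L^kv\}. \tag{24}$$
Since $b<L$, $|y(k)|\le|y|$ and $v\le C|x|$, (8) holds. The cost is
$$V^0(x)=cs^2+\sum_k\gamma^ku_3(k)^2+\Pi(x),\qquad\Pi(x):=\sum_k\gamma^ku_4(k)^2.$$
The middle term is $O(y^2)$ everywhere, and by (17) it is $o(y^2)$ as $y\to0$. For $\gamma<\gamma_0$, the function $V^0$ is continuous and vanishes at the origin. So SA4 holds, and Lemma 1 gives SA2 for suitable selections.

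(i) Let $\gamma\le\gamma_1$. If $v=0$, then $\Pi(x)=0$. Otherwise put $a_k=2L^kv$. By (24),
$$\Pi(x)\le\sum_kL^{-k}\min\{1,a_k^2\}=2v\sum_k\min\{a_k^{-1},a_k\}\le\frac{4v}{1-\gamma_1}.$$
Hence $V^0(x)\le C(|x|+|x|^2)$, and items (i) and (iii) of Theorem 1 apply.

(ii) Let $\gamma>\gamma_1$, so that $p:=\ln(1/\gamma)/\ln L<1$. We show that $V^0$ has price $\infty$.

If $r=0$ and $D(x)=0$, then $v=0$ and $\Pi(x)=0$. This gives (P2) with $r_\varepsilon=0$.

For (P1), when $v>0$, keep only the first term of $\Pi$ for which $L^kv\ge1$. By (24), this gives
$$\Pi(x)\ge\gamma\min\{1,v\}^p,$$
which also holds when $v=0$. So $V^0(x)=O(\varepsilon^2)$ implies $v=O(\varepsilon^{2/p})$. Since $2/p>2$, (18) shows that $v=o(\varphi(\varepsilon))$. As $y=O(\varepsilon)$, (17) gives
$$\eta(z)\le\eta(\varphi(y)+v)=y+o(\varepsilon).$$
Hence $D(x)=o(\varepsilon)$. Together with $V^0\ge cs^2$, this is (P1).

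By Proposition 1, the origin is unstable under $h^i$ for all $i\ge1$. It is unstable under $h^0$ because $s'=bs$. ■
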